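# Exemplar-Based Mixture Inference Can Be Lossless Only on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex methods for mixture models often take the observed samples as the only candidate centers. In this paper, we ask whether the component density can be chosen so that this restriction costs no likelihood. We show that the worst-case loss per sample is exactly the logarithm of the best constant in the *weak maximum principle* of potential theory. We then answer the question over all continuous location families, with no assumption of symmetry or unimodality. On the line the loss can be zero. In the plane it is never zero, but it can be arbitrarily small. From dimension three on it exceeds an absolute positive constant. In dimension $d$ every component loses at least $\frac d2\log\frac43-1.59$ nats per sample in the worst case, while the Gaussian never loses more than $\frac d2\log\frac43$. For the Gaussian we also determine the loss for every sample size and dimension, up to an absolute additive constant.

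## 1 Introduction

The log-likelihood of a mixture model is concave in the mixing distribution. To maximize it on a computer, one must still decide where the centers of the components may lie. Three choices are in use: a grid, a free search, and the samples themselves. The loss caused by a grid can be bounded in terms of its mesh [16], but the size of a grid grows exponentially with the dimension.

A free search has no such loss. Some optimal solution has at most as many atoms as there are samples [11], and for Gaussian mixtures it often has far fewer [13, 5]. However, locating a new atom requires maximizing a weighted kernel density estimate, which is a non-convex problem [12, 9].

The third choice, the exemplar method, needs only the matrix of pairwise similarities. It underlies affinity propagation [3] and convex clustering [8], and it has been used for denoising [15]. Xu, Zhu and Zhang [19] adopt it in their step function method, CAMS. They support it with a theorem stating that any basis of the rows of the likelihood matrix preserves the maximum likelihood. This would make Gaussian exemplars lossless, which they are not (see [12] and Section 2.1).

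The claim nevertheless raises a question that, to our knowledge, has not been asked. The user is free to choose the component density. *Is there a choice for which exemplars are lossless, or nearly so?* In this paper, we answer this question in every dimension, and we find the smallest achievable loss up to 1.59 nats.

The closest earlier work is in potential theory. Frostman's maximum principle [4] says that a potential is no larger anywhere than on the support of its measure. Ugaheri [17] proved that every radially decreasing kernel satisfies this up to a factor depending only on the dimension; see also [7, 14]. That is an upper bound for radial kernels, whereas our question requires lower bounds for arbitrary kernels. Resolvent densities of Lévy processes satisfy the principle exactly, and for this special class the obstruction in dimension two and above is the classical polarity of points [6]. The quantity $(4/3)^{d/2}$ is familiar from the lower bound on kissing numbers [18]. It was extended to all norms in [1] through a sharp convolution inequality, and our use of rearrangement is inspired by that argument.

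Section 2 defines the loss and identifies it with the constant in the maximum principle. Section 3 treats arbitrary components, Section 4 treats the Gaussian, and Section 5 gives some consequences. All proofs are in the supplemental file that follows the references.

## 2 Mixture Inference Using Exemplars

Let $\mathcal G_d$ be the class of continuous probability densities $g$ on $\mathbb R^d$ that vanish at infinity and have $g(0)>0$. (If $g(0)=0$, a single sample already has an infinite loss.) For a probability measure $\mathrm a$ on $\mathbb R^d$ and a sample $X=(x_1,\dots,x_n)$, with ties allowed, write

$$G(x|\mathrm a)=\int g(x-\theta)\,\mathrm a(d\theta),\qquad L(\mathrm a)=\sum_{i=1}^n\log G(x_i|\mathrm a).$$

### 2.1 The Exemplar Loss

Let $\mathcal P(S)$ denote the probability measures on $S$. CAMS with the constants $\boldsymbol\theta_i=x_i$ maximizes $L$ over $\mathcal P(X)$.

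**Definition 1.** *The loss on a sample, and its worst cases, are*

$$\Delta(X)=\frac1n\Big(\sup_{\mathcal P(\mathbb R^d)}L-\max_{\mathcal P(X)}L\Big),\qquad \Lambda_n(g)=\sup_{X\in(\mathbb R^d)^n}\Delta(X),\qquad \Lambda(g)=\sup_n\Lambda_n(g).$$

*The component $g$ is lossless if $\Lambda(g)=0$.*

Both $\Lambda_n$ and $\Lambda$ are unchanged by an invertible linear change of variables. In particular, they do not depend on the scale parameter. We assume no model for the sample, since in clustering the scale is a tuning parameter and need not describe the data.

As an example, take the standard Gaussian on the line and the two samples $\pm r$, where $r^2=\frac12\log3$. Omitting the normalizing constant, the best exemplar mixture has density $2/3$ at both samples. A single center at $0$ gives $3^{-1/4}>0.75$. The rows of the matrix $\big(g(x_i-\boldsymbol\theta_j)\big)_{j,i}$ for $\boldsymbol\theta=\pm r$ form a basis, so the basis clause of Theorem 1 in [19] fails. The reason is that the coefficients of a row in a basis need not form a probability vector.

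### 2.2 The Maximum Principle

For a finite positive measure $u$, define the potential

$$D_u(\theta)=\int g(x-\theta)\,u(dx).$$

**Definition 2.** *Let $M_n(g)$ be the smallest constant such that*

$$\sup_{\theta\in\mathbb R^d}D_u(\theta)\le M_n(g)\max_{x\in\operatorname{supp}u}D_u(x)$$

*for every $u\ne0$ supported on at most $n$ points. Let $M(g)=\sup_nM_n(g)$.*

**Theorem 1.** *For every $g\in\mathcal G_d$, we have $\Lambda_n(g)\le\log M_n(g)$ and*

$$\Lambda(g)=\log M(g).\tag{1}$$

The upper bound is an application of Lindsay's gradient criterion [11]. The lower bound says that every violation of the maximum principle is realized in full by a data set. Thus $g$ is lossless exactly when it satisfies Frostman's principle.

## 3 Properties of the Loss for Arbitrary Components

This section settles two questions.

1. In which dimensions is some component lossless, or nearly lossless?
2. How does the unavoidable loss grow with the dimension?

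### 3.1 The Line, the Plane, and Space

**Theorem 2.**

*(a) If $g\in\mathcal G_1$ is convex on $(-\infty,0]$ and on $[0,\infty)$, then $\Lambda(g)=0$.*

*(b) Every $g\in\mathcal G_2$ has $\Lambda(g)>0$. However, the densities*

$$g_\rho(x)\propto\log\big(1+\max(|x|,\rho)^{-3}\big)\tag{2}$$

*belong to $\mathcal G_2$ and satisfy $\Lambda(g_\rho)=\mathcal O(1/\log(1/\rho))$ as $\rho\to0$.*

*(c) There is an absolute constant $c_0>0$ such that $\Lambda(g)\ge c_0$ for all $d\ge3$ and all $g\in\mathcal G_d$.*

Part (a) is a familiar observation for Laplace mixtures and is included for contrast. The lower bounds in (b) and (c) share one construction. We build a potential that falls off at least quadratically from its maximum, and then clear a hole of relative size $\varepsilon$ around that maximum. Every point outside the hole is lower by order $\varepsilon^2$, while the hole has volume of order $\varepsilon^d$. The two effects balance in the plane, where the continuity of $g$ decides the outcome.

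### 3.2 Growth with the Dimension

For $0<s<d$, define

$$J_d(s)=\frac{d}{d-s}\cdot\frac{\Gamma(d-s)\,\Gamma(d/2)}{\Gamma((d-s)/2)\,\Gamma(d-s/2)}.$$

**Theorem 3.** *Let $g\in\mathcal G_d$. Put $\kappa=1$ if $g(x)=g(-x)$ for all $x$, and $\kappa=2$ otherwise. Then $\Lambda(g)\ge-\log(\kappa J_d(s))$ for every $0<s<d$. In particular,*

$$\Lambda(g)\ \ge\ \frac d2\log\frac43-\log\big(\kappa\sqrt6\big).\tag{3}$$

The subtracted constant is below $0.90$ for symmetric $g$ and below $1.59$ in general. Hence heavy tails, product structure, skewness and multimodality cannot remove a loss linear in $d$.

The theorem is also informative in low dimension. Since $J_3(1/2)=24\sqrt2/35$, every symmetric component in $\mathbb R^3$ has $\Lambda(g)>0.03$.

## 4 Evaluation of the Gaussian Component

Let $\gamma_d$ be a centered nondegenerate Gaussian density on $\mathbb R^d$, and define

$$F(n,d)=\min_{0\le t\le1/2}\ \frac{(1-2t)\log n-\frac d2\log(1-t^2)}{2(1-t)}.\tag{4}$$

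**Theorem 4.** *For all $n,d\ge1$,*

$$F(n,d)-1.76\ \le\ \Lambda_n(\gamma_d)\ \le\ \log M_n(\gamma_d)\ \le\ F(n,d),\tag{5}$$

*and*

$$\frac{d-1}2\log\frac43\ \le\ \Lambda(\gamma_d)\ \le\ \frac d2\log\frac43.\tag{6}$$

Theorems 3 and 4 together give

$$\frac d2\log\frac43-1.59\ \le\ \inf_{g\in\mathcal G_d}\Lambda(g)\ \le\ \frac d2\log\frac43 .$$

So in every dimension the Gaussian is within an absolute constant of the best component for the exemplar method.

Taking $t=0$ and $t=1/2$ in Eq. (4) shows that on every data set, and at every scale,

$$\Delta(X)\le\tfrac12\min\big\{\log n,\ d\log\tfrac43\big\}.$$

This is a valid replacement for the equality claimed in [19]. For planar data, such as three of the four benchmarks used there, the loss is below $0.29$ nats per sample. For the fourth, with $900$ samples in dimension $2500$, it is below $3.41$.

## 5 Last Comments

Theorem 4 has two further readings. First, the best sample point of a Gaussian kernel density estimate attains at least a fraction $\max\{n^{-1/2},(3/4)^{d/2}\}$ of its global maximum.

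Second, the rate-distortion function of the empirical source under squared error is, for $\delta>0$ [2],

$$R(\delta)=\sup_{\beta\ge0}\Big\{-\beta\delta-\sup_{\mathrm a}\frac1n\sum_i\log\int e^{-\beta|x_i-\theta|^2}\mathrm a(d\theta)\Big\},$$

where $\mathrm a$ ranges over distributions on the reproduction alphabet. Apply Eq. (6) at each $\beta>0$. Restricting that alphabet to the source letters then costs at most $\frac12\log_2\frac43<0.21$ bits per coordinate, at every distortion.

The obstruction in Theorem 2 does not arise for the graph applications proposed in [19]. The proof of Theorem 1 applies to any bounded kernel $g(x|\theta)$ that is positive on the diagonal. On a finite graph with transition matrix $P$, take $g(x|\theta)=(1-\beta)\sum_{k\ge0}\beta^kP^k(\theta,x)$ with $0<\beta<1$. Then $D_u=(1-\beta)u+\beta PD_u$, so $D_u\le\beta\max D_u$ off the support of $u$. This kernel is therefore lossless.

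We leave open the exact value of $\inf_{\mathcal G_d}\Lambda$ for $d\ge3$, and the full list of lossless components on the line.

---

# Supplemental File: Proofs

We write $M=M(g)$. In proofs of lower bounds we may assume $M<\infty$. The volume of a set $A$ is $|A|$, and $B_r$ is the open ball of radius $r$ about the origin. Every $g\in\mathcal G_d$ is bounded and uniformly continuous.

## Proof of Theorem 1

*Upper bound.* Let $\hat{\mathrm a}$ maximize $L$ over $\mathcal P(X)$, and put $f_i=G(x_i|\hat{\mathrm a})$. The maximum is finite because $g(0)>0$, so every $f_i$ is positive. The derivative of $L$ at $\hat{\mathrm a}$ toward $\delta_{x_j}$ is nonpositive, which gives

$$\frac1n\sum_i\frac{g(x_i-x_j)}{f_i}\le1\qquad\text{for all }j.$$

Hence $u=\frac1n\sum_i\delta_{x_i}/f_i$ has $D_u\le1$ on its support, and so $D_u\le M_n(g)$ everywhere. For any $\mathrm a\in\mathcal P(\mathbb R^d)$, Jensen's inequality gives

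$$\frac1n\sum_i\log\frac{G(x_i|\mathrm a)}{f_i}\le\log\int D_u\,d\mathrm a\le\log M_n(g).$$

*Lower bound.* Suppose that $g(x_i-\theta)>0$ for all $i$. For $\mathrm a=\sum_ja_j\delta_{x_j}$, Jensen's inequality gives

$$\frac{L(\mathrm a)-L(\delta_\theta)}n\le\log\sum_ja_j\,\frac1n\sum_i\frac{g(x_i-x_j)}{g(x_i-\theta)}.$$

Therefore

$$\Delta(X)\ge-\log\max_j\frac1n\sum_i\frac{g(x_i-x_j)}{g(x_i-\theta)}.\tag{S1}$$

Now take a finitely supported $u=\sum_ku_k\delta_{y_k}$ and a point $\theta$ with $D_u(\theta)>0$. Delete the atoms with $g(y_k-\theta)=0$. This preserves $D_u(\theta)$ and cannot increase the maximum of $D_u$ on the support.

Choose samples from the remaining points so that the frequency of $y_k$ tends to $u_kg(y_k-\theta)/D_u(\theta)$. The right side of Eq. (S1) then tends to $\log\big(D_u(\theta)/\max_kD_u(y_k)\big)$. Taking the supremum over $u$ and $\theta$ gives $\Lambda(g)\ge\log M$. □

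## Proof of Theorem 2

We first extend Definition 2 to general measures.

**Lemma 1.** *If a finite positive measure $u$ is concentrated on a nonempty closed set $S$, then $D_u\le M\sup_SD_u$ everywhere.*

*Proof.* Discard the mass outside a large ball. Split the rest of $S$ into finitely many sets of small diameter, and move the mass of each set to one of its points. Since $g$ is bounded and uniformly continuous, the potentials of the resulting measures approximate $D_u$ uniformly. Apply Definition 2 and pass to the limit. □

For $f\in L^2(\mathbb R^d)$, put $N_f(\theta)=\|f-f(\cdot-\theta)\|_2$. This function is continuous, and the triangle inequality gives

$$N_f(k\theta)\le kN_f(\theta)\qquad(k=1,2,\dots).\tag{S2}$$

**Part (a).** For finitely supported $u$, the function $D_u$ is convex between consecutive atoms. On each of the two outer half-lines it is convex and tends to zero, so it is monotone there. Its maximum is therefore attained at an atom, and $M=1$.

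**Part (b), positivity.** Take $u(dx)=g(x)\,dx$. Then

$$D_u(0)-D_u(\theta)=\tfrac12N_g(\theta)^2.$$

A nonzero function in $L^2$ is not periodic, so $N_g(\theta)>0$ for $\theta\ne0$. Also $N_g(\theta)\to\sqrt2\|g\|_2$ as $|\theta|\to\infty$. Hence $b=\inf_{|\theta|\ge1}N_g(\theta)$ is positive. For $\varepsilon=1/k$, Eq. (S2) gives

$$D_u(0)-D_u(\theta)\ge\tfrac12b^2\varepsilon^2\qquad\text{whenever }|\theta|\ge\varepsilon .$$

Form $u'$ by moving all the mass in $B_\varepsilon$ to one point of its boundary. With $\omega$ the modulus of continuity of $g$,

$$\sup_\theta|D_{u'}(\theta)-D_u(\theta)|\le u(B_\varepsilon)\,\omega(2\varepsilon)\le\pi\varepsilon^2\|g\|_\infty\,\omega(2\varepsilon)=o(\varepsilon^2).$$

For small $\varepsilon$ it follows that $D_{u'}(0)>\sup_{|\theta|\ge\varepsilon}D_{u'}(\theta)$. Since $u'$ is concentrated on $\{|x|\ge\varepsilon\}$, Lemma 1 gives $M>1$.

**Part (b), the construction.** Let $\varphi(r)=\log(1+r^{-3})$ and $0<\rho<1$. The function $\varphi(\max(|x|,\rho))$ is continuous and is $\mathcal O(|x|^{-3})$ at infinity, so $g_\rho\in\mathcal G_2$.

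The function $\varphi(|x|)$ is a convex function of the harmonic function $\log|x|$. It is thus subharmonic on $\mathbb R^2\setminus\{0\}$. If $u$ has atoms $x_1,\dots,x_n$, then $D_u$ is subharmonic outside the closed discs of radius $\rho$ around the atoms, and it vanishes at infinity. It therefore attains its maximum at a point $\theta$ with $|\theta-x_j|\le\rho$ for some $j$.

For each $i$, put $r=\max(|x_i-\theta|,\rho)$. Then $\max(|x_i-x_j|,\rho)\le r+\rho$. Comparing $D_u(x_j)$ with $D_u(\theta)$ term by term gives

$$\frac1{M(g_\rho)}\ge\inf_{r\ge\rho}\frac{\varphi(r+\rho)}{\varphi(r)}.$$

If $\rho\le r\le\sqrt\rho$, then $\varphi(r+\rho)\ge\varphi(2r)\ge\varphi(r)-\log8$ and $\varphi(r)\ge\frac32\log(1/\rho)$. In this range the ratio is at least $1-\log4/\log(1/\rho)$.

If $r\ge\sqrt\rho$, we use $\log(1+\lambda y)\ge\lambda\log(1+y)$ for $0\le\lambda\le1$. The ratio is then at least $(r/(r+\rho))^3\ge(1+\sqrt\rho)^{-3}$. Theorem 1 now gives the stated rate.

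**Part (c).** Throughout, $C$ denotes absolute constants.

*Step 1: normalization.* The function $t\mapsto t^{12}|\{g\ge t\}|$ is upper semicontinuous on $(0,\infty)$. It is at most $t^{11}$, and it vanishes for $t>\|g\|_\infty$. It therefore attains a positive maximum. Multiplying $g$ by a constant and dilating its argument do not change $M$. Giving up the condition $\int g=1$, we may thus assume

$$|\{g\ge1\}|=1,\qquad|\{g\ge t\}|\le t^{-12}\quad(t>0).$$

Consequently, every measurable set $H$ satisfies

$$\int_Hg^2\le\int_0^{|H|}v^{-1/6}\,dv=\tfrac65|H|^{5/6}.\tag{S3}$$

Let $f=(g-\frac12)_+$ and $u(dx)=f(x)\,dx$. Then $\|f\|_2^2\ge\frac14$. Eq. (S3) with $H=\{g>\frac12\}$ gives

$$D_u(0)=\int fg\le C,\qquad\int f\le2\int fg\le C.$$

*Step 2: the potential falls away from the origin.* Let $\Psi(y)=\frac12(y-\frac12)_+^2$. Checking the cases in which $y$ and $z$ lie above or below $\frac12$ shows that

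$$\Psi(z)-\Psi(y)-\Psi'(y)(z-y)\ge\tfrac12\big(\Psi'(z)-\Psi'(y)\big)^2 .$$

Put $y=g(x)$ and $z=g(x-\theta)$, and integrate over $x$. The first two terms cancel by translation invariance, leaving

$$D_u(0)-D_u(\theta)\ge\tfrac12N_f(\theta)^2.\tag{S4}$$

*Step 3: the hole is small.* Define the open sets $H_k=\{\theta:N_f(\theta)<1/(2k)\}$. For $\theta\in H_1$,

$$\int f(x)f(x-\theta)\,dx=\|f\|_2^2-\tfrac12N_f(\theta)^2\ge\tfrac18 .$$

The left side is nonnegative and has integral $(\int f)^2$ over all $\theta$, so $|H_1|\le C$. By Eq. (S2), the dilate $kH_k$ lies in $H_1$. Since $d\ge3$, this gives $|H_k|\le Ck^{-3}$.

*Step 4: clearing the hole.* Let $u'$ be the restriction of $u$ to $S=\mathbb R^d\setminus H_k$. By Eq. (S4) and $D_{u'}\le D_u$,

$$\sup_SD_{u'}\le D_u(0)-\frac1{8k^2}.$$

By Eq. (S3) and $f\le g$,

$$D_{u'}(0)\ge D_u(0)-\int_{H_k}g^2\ge D_u(0)-Ck^{-5/2}.$$

Fix an absolute integer $k$ with $Ck^{-5/2}\le1/(16k^2)$. Lemma 1 gives

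$$\frac1{16k^2}\le D_{u'}(0)-\sup_SD_{u'}\le(M-1)\sup_SD_{u'}\le(M-1)D_u(0).$$

Since $D_u(0)\le C$, the difference $M-1$ is bounded below by an absolute positive constant. Theorem 1 completes the proof. □

## Proof of Theorem 3

We use two lemmas. The first turns the maximum principle into an integral inequality through a greedy ordering.

**Lemma 2.** *If $Y$ and $Y'$ are independent and identically distributed in $\mathbb R^d$, then*

$$\mathbb E\min\{g(Y),g(Y')\}\le\kappa M\,\mathbb E\,g(Y-Y').$$

*Proof.* Take any $N$ points. Give each unit mass, remove a point at which the potential is largest, and repeat with the remaining points. Label the points $y_1,\dots,y_N$ in order of removal. Definition 2 at $\theta=0$ gives, for every $k$,

$$\sum_{i\ge k}g(y_i)\le M\sum_{i\ge k}g(y_i-y_k).$$

Summing over $k$, we obtain

$$\sum_{k<i}\min\{g(y_i),g(y_k)\}\le M\Big(Ng(0)+\sum_{k<i}g(y_i-y_k)\Big)\le M\Big(Ng(0)+\frac\kappa2\sum_{i\ne k}g(y_i-y_k)\Big).$$

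The first and last expressions do not depend on the labeling. Apply this to $N$ independent copies of $Y$, take expectations, divide by $\binom N2$, and let $N\to\infty$. □

**Lemma 3.** *Let $V,V'$ be independent and uniform on $B_1$. Put $Z=\max(|V|,|V'|)$ and $W=|V-V'|/Z$. Then $W$ is independent of $Z$, and $\mathbb EW^{-s}=J_d(s)$ for $0<s<d$. Moreover,*

$$J_d(2d/3)\le\sqrt6\,(3/4)^{d/2}.$$

*Proof.* Given the point of larger norm, the other point is uniform on $B_Z$. So $W$ is independent of $Z$ and has the law of $|e_1-V|$, where $e_1$ is the first coordinate vector.

Put $p=d-s$, and let $\xi$ be uniform on the unit sphere. The ray from $e_1$ in direction $-\xi$ meets $B_1$ in a segment of length $2(\xi_1)_+$. Polar coordinates about $e_1$ give

$$\mathbb EW^{-s}=\frac dp\,\mathbb E\big(2(\xi_1)_+\big)^p=\frac dp\,2^{p-1}\frac{\Gamma(\frac{p+1}2)\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+p}2)}=J_d(s).$$

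The last step is the duplication formula for $\Gamma$.

Next, write $\log\Gamma(x)=(x-\frac12)\log x-x+\frac12\log2\pi+\mu(x)$. By Binet's first formula, $\mu$ is the Laplace transform of a positive function and hence is convex. Substitution gives

$$J_d(2d/3)=\frac{3\,\Gamma(\frac d3)\Gamma(\frac d2)}{\Gamma(\frac d6)\Gamma(\frac{2d}3)}=\sqrt6\,\Big(\frac34\Big)^{d/2}e^{\mu(d/3)+\mu(d/2)-\mu(d/6)-\mu(2d/3)}.$$

The points $d/3$ and $d/2$ lie between $d/6$ and $2d/3$, and the two pairs have the same sum. By convexity, the exponent is nonpositive. □

We can now prove the theorem. Let $\phi$ be the nonincreasing function for which $\phi(|x|)$ is the symmetric decreasing rearrangement of $g$. Riesz's rearrangement inequality [10, Theorem 3.7] concerns nonnegative measurable functions vanishing at infinity. It states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when all three are replaced by their symmetric decreasing rearrangements.

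For $r>0$, choose $t\ge0$ and a measurable set $E_r$ with

$$\{g>t\}\subseteq E_r\subseteq\{g\ge t\},\qquad|E_r|=|B_r|.$$

Let $Y,Y'$ be independent and uniform on $E_r$. Then $g(Y)$ has the law of $\phi(r|V|)$, so

$$m(r):=\mathbb E\min\{g(Y),g(Y')\}=\mathbb E\,\phi(rZ).$$

Riesz's inequality with $f_1=f_3=\chi_{E_r}$ and $f_2=g$, followed by Lemma 3, gives

$$\mathbb E\,g(Y-Y')\le\mathbb E\,\phi(r|V-V'|)=\mathbb E\,\phi(rWZ)=\mathbb E\,m(rW).$$

By Lemma 2,

$$m(r)\le\kappa M\,\mathbb E\,m(rW)\qquad\text{for all }r>0.\tag{S5}$$

Fix $0<s<d$, and let $A=\sup_{r>0}r^sm(r)$, which is positive. Since $\phi(r)\le\min(\|g\|_\infty,1/|B_r|)$, the function $r^s\phi(r)$ is bounded. Since also $\mathbb EZ^{-s}<\infty$, the supremum $A$ is finite.

Insert $m(rW)\le A(rW)^{-s}$ in Eq. (S5), multiply by $r^s$, and take the supremum over $r$. This gives $A\le\kappa MAJ_d(s)$, that is, $M\ge1/(\kappa J_d(s))$. Theorem 1 yields the first claim, and the choice $s=2d/3$ yields Eq. (3). □

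## Proof of Theorem 4

By linear invariance, and because constant factors cancel, we may take $g(x)=e^{-|x|^2/2}$.

*Upper bounds.* Let $u=\sum_{i=1}^nu_i\delta_{x_i}$. By translation it suffices to bound $D_u(0)$ relative to $\max_jD_u(x_j)$. Normalize so that $D_u(0)=1$. Then $v_i=u_ie^{-|x_i|^2/2}$ is a probability vector. Put $w_i=v_ie^{-|x_i|^2/4}$. Symmetrizing and using the arithmetic-geometric mean inequality,

$$\begin{aligned}\max_jD_u(x_j)\ge\sum_jv_jD_u(x_j)&=\sum_{i,j}v_iv_je^{\langle x_i,x_j\rangle}\,\frac{e^{-|x_i|^2/2}+e^{-|x_j|^2/2}}2\\&\ge\sum_{i,j}w_iw_je^{\langle x_i,x_j\rangle}=:Q.\end{aligned}$$

Let $T(t)=\sum_iw_ie^{t|x_i|^2/2}$. This function is log-convex, and $T(1/2)=1$. We bound $Q$ below in two ways.

First, for a multi-index $\alpha$, let $m_\alpha=\sum_iw_ix_i^\alpha$. Expanding the exponentials gives

$$Q=\sum_\alpha\frac{m_\alpha^2}{\alpha!},\qquad T(t)=\sum_\alpha\frac{(t/2)^{|\alpha|}}{\alpha!}\,m_{2\alpha}.$$

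By the Cauchy–Schwarz inequality, for $0\le t<1$,

$$T(t)^2\le Q\Big(\sum_{k\ge0}\binom{2k}k\frac{t^{2k}}{4^k}\Big)^d=Q\,(1-t^2)^{-d/2}.\tag{S6}$$

Second, all terms of the double sum defining $Q$ are nonnegative. Keeping only its diagonal and using Cauchy–Schwarz again,

$$T(1)^2\le n\sum_iw_i^2e^{|x_i|^2}\le nQ.\tag{S7}$$

For $0\le t\le\frac12$, let $\eta=1/(2(1-t))\in[\frac12,1]$, so that $\eta t+(1-\eta)=\frac12$. Log-convexity and Eqs. (S6) and (S7) give

$$1=T(\tfrac12)^2\le T(t)^{2\eta}\,T(1)^{2(1-\eta)}\le Q\,(1-t^2)^{-\eta d/2}\,n^{1-\eta}.$$

Optimizing over $t$ shows that $-\log Q\le F(n,d)$. Hence $\log M_n(\gamma_d)\le F(n,d)\le\frac d2\log\frac43$, and Theorem 1 gives the upper bounds in Eqs. (5) and (6).

*Lower bounds.* For $d=1$ both follow from $\Delta(X)\ge0$. Let $d\ge2$, and define

$$h(t)=-\frac{d-1}2\log(1-t^2),\qquad\Phi(z)=\mathbb Ee^{z\xi_1},$$

where $\xi$ is uniform on the unit sphere. We first recall the proof of a standard estimate for $\Phi$.

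The function $y\mapsto\Phi(|y|)=\mathbb Ee^{\langle y,\xi\rangle}$ equals its own Laplacian, so $\Phi''+(d-1)\Phi'/z=\Phi$. For $z>0$, the ratio $q=\Phi'/\Phi$ lies in $[0,1)$. Since $\log\Phi$ is convex,

$$0\le q'=1-q^2-(d-1)q/z.$$

This says that $h'(q(z))\le z$. As $h'$ is increasing, $q(h'(t))\le t$. Integrating gives

$$\log\Phi(h'(t))\le\int_0^t\tau h''(\tau)\,d\tau=t\,h'(t)-h(t).\tag{S8}$$

Let $u$ be uniform on the sphere of radius $\sqrt z$, with $z=h'(\frac12)$. Then $D_u(0)=e^{-z/2}$, and $D_u=e^{-z}\Phi(z)$ on the sphere. Lemma 1 and Eq. (S8) give

$$\log M\ge z/2-\log\Phi(z)\ge h(\tfrac12)=\tfrac{d-1}2\log\tfrac43 .$$

This proves the lower bound in Eq. (6).

For Eq. (5), consider the expression minimized in $F(n,d-1)$. Its derivative in $t$ has the sign of $(1-t)h'(t)+h(t)-\log n$, which increases from the value $-\log n$ at $t=0$. Let $t$ be the minimizer and put $z=h'(t)$. Then

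$$\log n\ge(1-t)z+h(t),\quad\text{with equality unless }t=\tfrac12 .$$

In either case,

$$F(n,d-1)=(\tfrac12-t)z+h(t),\qquad e^z/n\le e^{tz-h(t)}.\tag{S9}$$

Draw $2n$ independent uniform points on the sphere of radius $\sqrt z$, and put $S_j=\sum_{i\ne j}e^{\langle x_i,x_j\rangle}$. Some outcome has $\sum_jS_j\le2n(2n-1)\Phi(z)$. In that outcome the $n$ smallest $S_j$ are at most $4n\Phi(z)$. Keep the corresponding $n$ points as the sample $X$. By Eqs. (S8) and (S9), each kept point $x_j$ satisfies

$$\frac1n\sum_{x_i\in X}\frac{g(x_i-x_j)}{g(x_i)}\le e^{-z/2}\Big(\frac{e^z}n+4\Phi(z)\Big)\le5\,e^{-F(n,d-1)}.$$

Eq. (S1) with $\theta=0$ now gives $\Delta(X)\ge F(n,d-1)-\log5$.

Finally, raising the dimension by one increases the expression in Eq. (4) by at most $\frac12\log\frac43$, for every $t\le\frac12$. So $F(n,d)\le F(n,d-1)+\frac12\log\frac43$. Since $\log5+\frac12\log\frac43<1.76$, Eq. (5) follows. □
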